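# Worst-case noise limits of low rank subspace clustering and of every singular value thresholding rule

Claude

*Autonomous unpublished manuscript*

**Keywords:** subspace clustering, singular value thresholding, shape interaction matrix, lower bounds

## Abstract

We study how much noise a subspace clustering method can tolerate if it builds its affinity by thresholding singular values, as low rank subspace clustering (LRSC) does. The clean data are unit vectors on independent subspaces of total dimension at most $r$, separated by a fixed angle, and an adversary moves each point by at most $\varepsilon$. We measure the fraction of the affinity that joins different subspaces. For the usual affinity $|C|$, we construct data with $\varepsilon=\exp(-cr/\log^2 r)$ on which the closed-form LRSC solution puts 99% of its weight across the subspaces, however its parameters are tuned. With $\varepsilon=\exp(-c\sqrt r)$, the same happens for every thresholding operator. Single linkage clusters these data exactly. The exponent $\sqrt r$ is optimal, and a logarithmic thresholding operator attains it. For squared affinities, two subspaces and polynomially small noise, we find the exact limiting worst-case fraction for hard thresholding, for LRSC and for the best operator.

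## 1. Introduction

Point trajectories of moving objects and images of faces under varying light lie close to unions of low-dimensional subspaces. Subspace clustering asks which points belong together. A standard approach computes a matrix of coefficients $C$ and passes its entrywise absolute value $|C|$ to spectral clustering.

A cheap way to obtain $C$ is to take one singular value decomposition (SVD) $U\Sigma V^\top$ of the data and set $C=Vf(\Sigma)V^\top$ for a scalar function $f$. This paper asks how far such methods can be improved by a better choice of $f$.

### 1.1. Prior work on affinities built from the SVD

Costeira and Kanade (1998) used the projector onto the row space of the data. For clean data on independent subspaces, it has no entries between different subspaces. It also solves the noiseless low rank representation problem (Wei and Lin, 2010; Liu et al., 2013).

Vidal and Favaro (2014) introduced LRSC, which fits a clean self-expressive dictionary to noisy data. They solved this non-convex problem by polynomial thresholding of the singular values, and left open whether the resulting affinity is correct under noise. Other unitarily invariant formulations also lead to matrices $Vf(\Sigma)V^\top$ (Yu and Schuurmans, 2011; Lu et al., 2012). Ji et al. (2015) combine a search over the rank with normalization and entrywise powers.

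Classical perturbation theory (Wedin, 1972) controls the projector when the noise is well below the smallest nonzero singular value of the clean data. Liu et al. (2013) recover the row space exactly when a few columns are outliers. These guarantees do not cover singular values that decay steadily down to the noise level, which is when the choice of $f$ matters most. Noise guarantees are known for sparse and neighborhood-based affinities (Wang and Xu, 2013; Soltanolkotabi et al., 2014; Heckel and Bölcskei, 2015). Wang et al. (2016) show that adversarial noise which removes a weak direction can disconnect the sparse affinity graph, and our noise is of the same kind. We know of no earlier lower bound that covers all thresholding operators.

### 1.2. Paper contributions

We call the fraction of the affinity that joins different subspaces its *leakage*. Our results concern unit-norm clean points, subspaces separated by a fixed angle $\theta$, and worst-case noise of norm at most $\varepsilon$ per point.

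- To guarantee leakage below any fixed level less than one in $|C|$, the closed-form LRSC solution needs $\varepsilon\le\exp(-\Omega(r/\log^2r))$. Noise $\exp(-O(r))$ suffices.
- Every thresholding operator needs $\varepsilon\le\exp(-\Omega(\sqrt r))$, even if it is chosen with knowledge of the true labels. A logarithmic operator matches this bound.
- For two subspaces and $\varepsilon=r^{-\nu}$, the worst-case leakage of the squared affinity converges to an explicit positive constant. LRSC strictly improves on hard thresholding and is strictly worse than the best operator.

**Table 1.** Summary, with $\kappa=\cot^2(\theta/2)$, $p=1/(1+2\nu)$ and $\beta=\kappa^p$.

| Operators | Critical $\log(1/\varepsilon)$, absolute affinity | Limiting leakage, squared affinity, two subspaces |
|---|---|---|
| Hard thresholding | $\Omega(r/\log^2r)$ | $\dfrac{\beta-1}{2(\beta+1)}$ |
| LRSC | $\Omega(r/\log^2r)$ and $O(r)$ | $\dfrac{\beta-1-p(1-1/\kappa)}{2(\beta+1)}$ |
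| All | $\Theta(\sqrt r)$ | $\dfrac{(\sqrt\beta-1)^2}{2(\beta+1)}$ |

### 1.3. Paper outline

Section 2 defines the model, the operators and a family of examples. Sections 3 and 4 treat absolute and squared affinities. Section 5 discusses what remains open. The appendices contain two matrix inequalities and the longer proofs.

## 2. Background

### 2.1. Data model and leakage

Fix $\theta\in(0,\pi/2)$ and let
$$\kappa=\cot^2(\theta/2)=\frac{1+\cos\theta}{1-\cos\theta}.$$
Subspaces are *$\theta$-separated* if, however they are split into two groups, the sums of the two groups make an angle of at least $\theta$. Such subspaces are independent.

For $0<\varepsilon<1$, an *$(r,\theta,\varepsilon)$-instance* is a matrix $D=A+G$ with $N$ columns, where

- the columns of $A$ are unit vectors in a union of $\theta$-separated subspaces of total dimension at most $r$, and
- each column of $G$ has norm at most $\varepsilon$.

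Let $\operatorname{off}(C)$ keep the entries of $C$ that join different subspaces and set the others to zero. Write $\|C\|_1=\sum_{ij}|c_{ij}|$. For $C\ne0$, the leakages of the affinities $|c_{ij}|$ and $c_{ij}^2$ are
$$\operatorname{leak}_1(C)=\frac{\|\operatorname{off}(C)\|_1}{\|C\|_1},\qquad \operatorname{leak}_2(C)=\frac{\|\operatorname{off}(C)\|_F^2}{\|C\|_F^2}.$$
Measures of this kind are used in experiments under the name inter-cluster connectivity (Tsakiris and Vidal, 2015). All logarithms are natural.

### 2.2. Thresholding operators

An *operator* is any function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$. Given the SVD $D/\sqrt N=U\Sigma V^\top$, set
$$C_f(D)=Vf(\Sigma)V^\top .$$
With this scaling, the nonzero singular values $\sigma_i$ of $A/\sqrt N$ satisfy $\sum_i\sigma_i^2=1$.

Without gross errors, LRSC solves
$$\min_{B,\;C=C^\top}\ \|C\|_*+\frac\tau2\|B-BC\|_F^2+\frac\alpha2\|D-B\|_F^2 .$$
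Replacing $D$ by $D/\sqrt N$ only rescales $\alpha$ and $\tau$. By Theorems 1–5 of Vidal and Favaro (2014), the closed-form solution is $C_f(D)$, where $f$ is as follows.

- If $\tau=\infty$, then $f(\sigma)=\mathbf 1\{\sigma>\sqrt{2/\alpha}\}$. This is *hard thresholding*.
- If $\alpha=\infty$ and $\tau<\infty$, then $f(\sigma)=(1-1/(\tau\sigma^2))_+$.
- Otherwise $f$ vanishes on an interval $[0,\sigma_*]$. For $\sigma>\sigma_*$ it equals $1-1/(\tau\lambda^2)$, where $\lambda$ minimizes $\frac\alpha2(\sigma-\lambda)^2-\frac1{2\tau\lambda^2}$ over $\lambda>1/\sqrt\tau$.

We call all of these *LRSC operators*. Our lower bounds use only one property of them.

**Lemma 1.** *An LRSC operator is nonnegative and nondecreasing. On the interval where it is positive, it is a concave function of $\sigma^{-2}$.*

**Proof.** Only the third case needs an argument. Put $z=1-f(\sigma)=1/(\tau\lambda^2)$ and $a=\tau/\alpha$. The first and second order conditions for $\lambda$ read $\sigma=\lambda(1+az^2)$ and $3az^2\le1$. Hence
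$$\sigma^{-2}=\frac{\tau z}{(1+az^2)^2},\qquad \frac{d\,\sigma^{-2}}{dz}=\frac{\tau(1-3az^2)}{(1+az^2)^3}.$$
For $z\ge0$ with $3az^2<1$, this derivative is positive and decreasing. So $z$ is an increasing convex function of $\sigma^{-2}$. $\square$

### 2.3. Paired data

All our examples have the following form. Let $\Omega$ be a finite set with the uniform measure. For each level $\ell$ and label $y=\pm1$, let $z_\ell^y$ map $\Omega$ to unit vectors in $\mathbb R^{d_\ell}$, with
$$\mathbb E\,z_\ell^y(z_\ell^y)^\top=I/d_\ell,\qquad \mathbb E\,z_\ell^y(z_k^y)^\top=0\quad(k\ne\ell).\tag{1}$$
Choose $\lambda_\ell>0$ with $\sum_\ell\lambda_\ell^2=1$. Column $(x,y)$ of $A$ consists of an *upper* and a *lower* block for each level:
$$\lambda_\ell\cos(\theta/2)\,z_\ell^y(x)\qquad\text{and}\qquad y\,\lambda_\ell\sin(\theta/2)\,z_\ell^y(x).$$
These $N=2|\Omega|$ unit vectors lie in the two subspaces $\{(\cos(\theta/2)w,\ \pm\sin(\theta/2)w)\}$. All principal angles equal $\theta$, and the total dimension is $2\sum_\ell d_\ell$.

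By (1), the rows of $A$ are orthogonal. The upper and lower blocks of level $\ell$ give the singular values
$$s_\ell=\lambda_\ell\cos(\theta/2)/\sqrt{d_\ell}\qquad\text{and}\qquad s_\ell/\sqrt\kappa$$
of $A/\sqrt N$. We obtain $D$ by setting some lower blocks to zero.

Put $f_\ell=f(s_\ell)$. Put $f_\ell'=f(s_\ell/\sqrt\kappa)$ if the lower block is kept, and $f'_\ell=0$ otherwise. The entry of $C_f(D)$ between $(x,y)$ and $(x',y')$ is then
$$\frac1N\sum_\ell d_\ell\,(f_\ell+yy'f_\ell')\,\langle z_\ell^y(x),z_\ell^{y'}(x')\rangle .\tag{2}$$
Squaring, summing and using (1) gives
$$\operatorname{leak}_2(C_f(D))=\frac12-\frac{\sum_\ell d_\ell f_\ell f_\ell'}{\sum_\ell d_\ell(f_\ell^2+f_\ell'^2)} .\tag{3}$$

A level leaks unless $f$ treats its two singular values alike. We will interlock the levels so that the operator has no harmless place to descend to zero.

## 3. Noise tolerance of absolute affinities

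This section concerns the affinity $|C|$. Section 3.1 gives the lower bounds, and Section 3.2 gives the upper bounds.

### 3.1. Data on which every operator fails

**Theorem 1.** *Let $0<\varepsilon\le\frac12\sin(\theta/2)$, $L=\lceil2\log(1/\varepsilon)/\log\kappa\rceil$ and $r\ge8L$. There is an $(r,\theta,\varepsilon)$-instance $D$ with $N=O_\theta(rL)$ points, divided equally between two subspaces, with the following properties.*

*(a) Every operator $f$ with $C_f(D)\ne0$ satisfies*
$$\operatorname{leak}_1(C_f(D))\ge1-\frac{850\,L}{\sqrt r}.$$

*(b) Every LRSC operator $f$ with $C_f(D)\neq0$ satisfies*
$$\operatorname{leak}_1(C_f(D))\ge1-\frac{68\,(5+\log L)}{\cos\theta}\sqrt{\frac Lr}.$$

*(c) The graph that joins columns of $D$ at distance less than $\sin(\theta/2)$ has the two true classes as its connected components.*

**Proof.** See Appendix B. $\square$

Notice that the leakage can approach one, whereas a constant affinity has leakage $1/2$. In the example, $C_f(D)$ is concentrated on few entries within each class and spread evenly between the classes. As a result, the spectral embedding is almost orthogonal to the labels.

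**Corollary 1.** *On this instance, let $W=|C_f(D)|\neq0$ have leakage $1-\delta$ and degree matrix $\Delta$, and let $y$ be the vector of labels. Use the inner product defined by $\Delta$. Then the projection of $y$ onto the two leading eigenvectors of $\Delta^{-1}W$ has squared norm at most $3\delta\|y\|^2$.*

**Proof.** Applying (2) to $f^2$ shows that all rows of $C_f(D)$ have the same norm, so $\Delta$ is invertible. The eigenvalues $\mu_k$ of $\Delta^{-1}W$ lie in $[-1,1]$ and have nonnegative sum. Hence the second largest is at least $-1/(N-1)\ge-1/3$. If $\hat y_k$ are the coefficients of $y$ in an orthonormal eigenbasis, then
$$\sum_k(1+\mu_k)\hat y_k^2=y^\top(\Delta+W)y=2\delta\|y\|^2 .$$
The two leading terms have weight at least $2/3$, and all the others are nonnegative. $\square$

Theorem 1(a) also covers every rule that respects rotations, meaning that $C(QDR)=R^\top C(D)R$ for all orthogonal $Q,R$. Such a $C(D)$ commutes with every orthogonal matrix that commutes with $D^\top D$, so it equals $C_f(D)+cI$ for some $f$ and $c$. Discarding the diagonal removes $cI$ and can only increase the leakage of $C_f(D)$. The bound therefore holds for all such rules once self-loops are discarded.

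### 3.2. Logarithmic thresholding

The example suggests that the operator should descend as slowly as possible on a logarithmic scale. The next theorem confirms this for any number of subspaces, with no assumption on the singular values.

**Theorem 2.** *Let $D$ be any $(r,\theta,\varepsilon)$-instance and let $\Lambda=\log(1/\varepsilon)$.*

*(a) If $\Lambda\ge4\sqrt r$, the operator $f(\sigma)=\Lambda^{-1}(\log(\sigma/\varepsilon))_+$ satisfies*
$$\operatorname{leak}_1(C_f(D))\le(3+\log\kappa)\frac{\sqrt r}{\Lambda}.$$

*(b) If $\Lambda\ge6r$, some LRSC operator with $\alpha=\infty$ satisfies*
$$\operatorname{leak}_1(C_f(D))\le2\big(1+\sqrt{\log\kappa}\big)\sqrt{\frac r\Lambda}.$$

**Proof.** Let $C=C_f(D)$ and $e=\|C-C_f(A)\|_F$. The entries of $A^\top A$ have modulus at most one, and $\|A^\top A\|_F\le N$. Thus
$$\|C\|_1\ge\langle C,A^\top A\rangle\ge N\Big(\sum_i\sigma_i^2f(\sigma_i)-e\Big).$$
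Also $\|\operatorname{off}(C)\|_1\le N\|\operatorname{off}(C)\|_F$. Therefore
$$\operatorname{leak}_1(C)\le\frac{\|\operatorname{off}(C_f(A))\|_F+e}{\sum_i\sigma_i^2f(\sigma_i)-e}\tag{4}$$
whenever the denominator is positive.

Give each subspace an independent random sign, and let $S$ be the diagonal matrix of the signs of the points. Every $X$ satisfies $\|\operatorname{off}(X)\|_F^2=\frac12\mathbb E\|X-SXS\|_F^2$. Put $u_{ij}=|\log(\sigma_i^2/\sigma_j^2)|$. By (A.1) and Lemma 3 in Appendix A, there is a doubly stochastic matrix $\bar w$ with
$$\|\operatorname{off}(C_f(A))\|_F^2=\frac12\sum_{ij}\bar w_{ij}\big(f(\sigma_i)-f(\sigma_j)\big)^2,\qquad\sum_j\bar w_{ij}u_{ij}^2\le\log^2\kappa .\tag{5}$$

(a) Here $|f(\sigma_i)-f(\sigma_j)|\le u_{ij}/(2\Lambda)$, so (5) gives
$$\|\operatorname{off}(C_f(A))\|_F\le\frac{\sqrt r\,\log\kappa}{\sqrt8\,\Lambda}.$$
The Lipschitz constant of $f$ is $1/(\varepsilon\Lambda)$, so $e\le\sqrt2/\Lambda$ by Lemma 2. The entropy of $(\sigma_i^2)$ is at most $\log r$, so $\sum_i\sigma_i^2f(\sigma_i)\ge1-\log r/(2\Lambda)$. Since $\frac12\log r+\sqrt2\le2\sqrt r$, the denominator of (4) is at least $1/2$, and the bound follows.

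(b) Let $f_\xi(\sigma)=(1-\xi^2/\sigma^2)_+$, with $\log(1/\xi)$ uniform on $[\Lambda/4,\Lambda/2]$. As a function of $\log(\sigma/\xi)$, this operator increases from $0$ to $1$. Hence
$$\mathbb E\big(f_\xi(\sigma_i)-f_\xi(\sigma_j)\big)^2\le\frac4\Lambda\int_0^\infty|f_\xi(\sigma_i)-f_\xi(\sigma_j)|\frac{d\xi}\xi=\frac{2u_{ij}}\Lambda .$$
By (5) and Cauchy–Schwarz, some $\xi\in[\varepsilon^{1/2},\varepsilon^{1/4}]$ has $\|\operatorname{off}(C_{f_\xi}(A))\|_F^2\le r\log\kappa/\Lambda$.

The Lipschitz constant of $f_\xi$ is $2/\xi$, so $e\le3\sqrt\varepsilon\le\Lambda^{-1/2}$. The denominator of (4) is at least $1-r\xi^2-e\ge1-(r+3)\sqrt\varepsilon\ge1/2$. $\square$

These guarantees do not come from self-loops when $N\gg r$. In both cases $\|C\|_1\ge N/2$, while the diagonal contributes at most $r+\sqrt N$.

Theorems 1 and 2 together locate the critical noise level.

**Corollary 2.** *Fix $\theta$ and $\delta\in(0,1)$. For a family of operators, let $\varepsilon_*(r)$ be the supremum of those $\varepsilon$ for which every $(r,\theta,\varepsilon)$-instance admits an operator in the family with $\operatorname{leak}_1\le\delta$. As $r\to\infty$:*

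- *for the family of all operators, $\log(1/\varepsilon_*)=\Theta(\sqrt r)$;*
- *for the LRSC operators, $\log(1/\varepsilon_*)$ is $\Omega(r/\log^2r)$ and $O(r)$.*

For example, take $\varepsilon=\exp(-r^{3/4})$ in Theorem 1. The leakage of optimally tuned LRSC tends to one, while that of logarithmic thresholding on the same data tends to zero.

## 4. Exact leakage of squared affinities

Squaring the entries suppresses the many small coefficients behind Theorem 1. In this section we show that polynomially small noise still forces a constant leakage, and we compute the constant.

For a family $\mathcal F$ of operators, define
$$\mathcal L_{\mathcal F}(r,\varepsilon)=\sup_D\ \inf_{f\in\mathcal F,\ C_f(D)\ne0}\operatorname{leak}_2(C_f(D)),$$
where $D$ ranges over the $(r,\theta,\varepsilon)$-instances with two subspaces.

**Theorem 3.** *Fix $\theta$ and $\nu>0$. Let $p=1/(1+2\nu)$ and $\beta=\kappa^p$. Then*
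$$\lim_{r\to\infty}\mathcal L_{\mathcal F}(r,r^{-\nu})=\frac1{2(\beta+1)}\times\begin{cases}\beta-1&\text{for hard thresholding,}\\ \beta-1-p(1-1/\kappa)&\text{for the LRSC operators,}\\ (\sqrt\beta-1)^2&\text{for all operators.}\end{cases}$$
*The second limit is unchanged if LRSC is restricted to $\alpha=\infty$. The third is unchanged if the operators are restricted to the form $(\sigma^q-\xi^q)_+$.*

**Proof.** See Appendix B. $\square$

The three values are strictly decreasing, because $0<p(1-1/\kappa)<p\log\kappa<2(\sqrt\beta-1)$. For $\theta=60^\circ$ and $\varepsilon=r^{-1/2}$, they are about 13.4%, 7.3% and 1.8%. As $\nu\to0$, they tend to
$$\frac{\cos\theta}2,\qquad\frac{\cos^2\theta}{1+\cos\theta},\qquad\frac{1-\sin\theta}2 .$$
As $\nu\to\infty$, the first two are of order $1/\nu$ and the third is of order $1/\nu^2$.

Notice that the theorem separates the two ingredients of LRSC. Relaxing self-expressiveness ($\tau<\infty$) lowers the limiting worst-case leakage. Also estimating a clean dictionary ($\alpha<\infty$) does not lower it further.

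## 5. Discussion and conclusion

We have determined the order of $\log(1/\varepsilon)$ that singular value thresholding needs to keep its affinity within well-separated subspaces in the worst case. Changing the operator lowers this from nearly $r$ to $\sqrt r$, and no operator does better. A method that tolerates polynomially small noise in this sense must treat individual points or entries in a way that a function of the SVD cannot.

Three questions remain. First, a factor $\log^2r$ separates our two bounds for LRSC. Second, our noise is adversarial: in every example it is the error of a truncated SVD, and Theorem 1 and the lower bound for all operators in Theorem 3 use repeated singular values. We do not prove lower bounds for random noise. Third, we have not treated the variants of LRSC with gross errors, or entrywise powers above two.

## Appendix A. Two matrix inequalities

The first inequality is standard (see Kittaneh, 1985).

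**Lemma 2.** *If $f$ is $K$-Lipschitz, then $\|C_f(D)-C_f(A)\|_F\le\sqrt2K\varepsilon$.*

**Proof.** Let $X,Y$ be symmetric, with eigenpairs $(x_i,a_i)$ and $(y_j,b_j)$. For a $K$-Lipschitz function $g$,
$$\|g(X)-g(Y)\|_F^2=\sum_{ij}(g(x_i)-g(y_j))^2\langle a_i,b_j\rangle^2\le K^2\|X-Y\|_F^2 .$$
Apply this with $g(x)=f(|x|)$ to $X=N^{-1/2}\begin{pmatrix}0&D\\D^\top&0\end{pmatrix}$ and the corresponding matrix $Y$ for $A$. The lower right blocks of $g(X)$ and $g(Y)$ are $C_f(D)$ and $C_f(A)$, and $\|X-Y\|_F\le\sqrt2\varepsilon$. $\square$

Let $S$ be a diagonal sign matrix that is constant on the points of each subspace. Let $C=\sum_ic_iv_iv_i^\top$ for an orthonormal basis $(v_i)$ of $\mathbb R^N$. Writing $CS-SC$ in this basis gives
$$\|C-SCS\|_F^2=\sum_{ij}w_{ij}(c_i-c_j)^2,\qquad w_{ij}=(v_i^\top Sv_j)^2,\tag{A.1}$$
where $w$ is symmetric and doubly stochastic. For two subspaces with opposite signs, the left side equals $4\|\operatorname{off}(C)\|_F^2$.

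The second inequality says that $S$ mostly couples singular values of comparable size. It is in the spirit of relative perturbation theory (Eisenstat and Ipsen, 1995).

**Lemma 3.** *Let $(v_i)$ be the right singular vectors of $A$. Then $S$ preserves the row space of $A$. For each $i$ with $\sigma_i>0$,*
$$\sum_{j:\,\sigma_j>0}w_{ij}=1,\qquad\sum_{j:\,\sigma_j>0}w_{ij}u_{ij}^2\le\log^2\kappa,\qquad\text{where }u_{ij}=|\log(\sigma_i^2/\sigma_j^2)| .$$

**Proof.** For any $z$, write $Az=x+x'$ and $ASz=x-x'$, with $x$ and $x'$ in the sums of the two groups of subspaces. Separation gives $2|\langle x,x'\rangle|\le\cos\theta\,(\|x\|^2+\|x'\|^2)$, so
$$\|ASz\|^2\le\kappa\|Az\|^2 .$$
Thus $S$ preserves the kernel of $A$, and hence its row space.

In the compact SVD we therefore have $SV=VR$, with $R$ symmetric and orthogonal and $w_{ij}=R_{ij}^2$. The matrix $T=\Sigma R\Sigma^{-1}$ satisfies $T^2=I$ and $\|T\|^2\le\kappa$. So $T^\top T=(TT^\top)^{-1}$, and the eigenvalues of $TT^\top$ lie in $[1/\kappa,\kappa]$. It follows that
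$$TT^\top+T^\top T\preceq(\kappa+1/\kappa)I .$$
The $i$th diagonal entry gives $\sum_jw_{ij}\cosh u_{ij}\le\cosh(\log\kappa)$. Since $\cosh\sqrt t$ is convex and increasing in $t$, Jensen's inequality completes the proof. $\square$

## Appendix B. Proofs of the main theorems

### B.1. Proof of Theorem 1

*Construction.* Let $m$ be the largest power of two with $4mL\le r$. Then $m\ge2$ and $m>r/(8L)$. Let $\mathbb F$ be the field with $m$ elements, with trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. Choose $\zeta_1,\dots,\zeta_L\in\mathbb F$, distinct if $L\le m$, and define
$$H_\ell(a,b)=m^{-1/2}(-1)^{\operatorname{Tr}(ab+a\zeta_\ell+b\zeta_\ell^3)},\qquad a,b\in\mathbb F .$$
Each $H_\ell$ is a normalized Hadamard matrix with row and column signs changed, so it is orthogonal. The signs come from the BCH construction of Alon et al. (1986).

Let $Q$ be the least multiple of four exceeding $2\pi L/\sin(\theta/2)$. Let $\mathbb T$ be the group of angles $2\pi j/Q$, and let $a\mapsto a^+$ be a cyclic ordering of $\mathbb F$. For $x=(a,\omega,t)\in\Omega=\mathbb F\times\mathbb T\times\mathbb T$, put
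$$\varphi=\cos\omega\,e_a+\sin\omega\,e_{a^+}\in\mathbb R^m,$$
$$z_\ell^{+}(x)=(\cos\ell t,\sin\ell t)\otimes\varphi,\qquad z_\ell^-(x)=(\cos\ell t,\sin\ell t)\otimes H_\ell\varphi\qquad(1\le\ell\le L).$$
Since $\mathbb E\varphi\varphi^\top=I/m$ and $Q>2L$, condition (1) holds with $d_\ell=2m$.

Take $\lambda_\ell^2\propto\kappa^{-\ell}$, and set the lower block of level $L$ to zero. The total dimension is $4mL\le r$, and $N=2mQ^2=O_\theta(rL)$. Each point moves by $\lambda_L\sin(\theta/2)\le\kappa^{-L/2}\le\varepsilon$.

*Part (c).* Changing $\omega$ or $t$ by one step moves a column of $D$ by at most $2\pi L/Q<\sin(\theta/2)$. The indices $(a,\pi/2,t)$ and $(a^+,0,t)$ give the same column. So each class is connected. Points in different classes are at distance at least $2\sin(\theta/2)-2\varepsilon\ge\sin(\theta/2)$.

*The two masses.* We have $s_\ell/\sqrt\kappa=s_{\ell+1}$. Thus $f'_\ell=f_{\ell+1}$, with the convention $f_{L+1}=0$. Put $h_\ell=f_\ell-f_{\ell+1}$. The vector $h$ is nonzero because $C_f(D)\ne0$.

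Let $M_{\rm in}$ and $M_{\rm out}$ be the sums of $|c_{ij}|$ within and between the classes. Then
$$1-\operatorname{leak}_1(C_f(D))\le M_{\rm in}/M_{\rm out}.$$
Take $t,\varphi,\varphi'$ independent, and define
$$U(t)=\sum_\ell(f_\ell+f_{\ell+1})\cos\ell t,\qquad Y_\ell=\varphi^\top H_\ell\varphi',\qquad X=\sum_\ell h_\ell Y_\ell\cos\ell t .$$
The supports of $\varphi$ and $\varphi'$ meet with probability at most $3/m$. So (2) gives
$$M_{\rm in}=Nm\,\mathbb E|\langle\varphi,\varphi'\rangle|\;\mathbb E|U|\le3N\,\mathbb E|U|,\qquad M_{\rm out}=Nm\,\mathbb E|X| .\tag{B.1}$$

*The mass within the classes.* Substituting $f_\ell=\sum_{k\ge\ell}h_k$ gives
$$U(t)=\sum_kh_k\Big(\cos kt+2\sum_{1\le\ell<k}\cos\ell t\Big)=\sum_kh_k\big(\sin kt\,\cot(t/2)-1\big),$$
where the second form holds for $t\ne0$. Write $t=2\pi j/Q$ with $-Q/2<j\le Q/2$.

The event $|t|\le\pi/L$ has probability at most $3/(2L)$. On it $|U|\le2L\|h\|_1$, so it contributes at most $3\|h\|_1$ to $\mathbb E|U|$.

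On the complementary event $\mathcal E$, we have $|j|>Q/(2L)\ge1$ and $|\cot(t/2)|\le Q/(\pi|j|)$. Comparing sums with integrals,
$$\mathbb E\big[\cot^2(t/2)\mathbf 1_{\mathcal E}\big]\le\frac{8L}{\pi^2}\le L,\qquad\mathbb E\big[|\cot(t/2)|\mathbf 1_{\mathcal E}\big]\le1+\log L .$$
The sum $\sum_kh_k\sin kt$ has mean square at most $\|h\|_2^2$ and modulus at most $\|h\|_1$. So $\mathcal E$ contributes at most
$$\|h\|_1+\min\{\sqrt L\|h\|_2,\ (1+\log L)\|h\|_1\}.$$
Altogether,
$$\mathbb E|U|\le5\sqrt L\,\|h\|_2\qquad\text{and}\qquad\mathbb E|U|\le(5+\log L)\|h\|_1 .\tag{B.2}$$

*Part (a).* If $L>m$, then $8L^2>r$ and the claim is trivial. So assume that the $\zeta_\ell$ are distinct.

In characteristic two, if $x_1+x_2+x_3+x_4=0$, then
$$x_1^3+x_2^3+x_3^3+x_4^3=(x_1+x_2)(x_1+x_3)(x_2+x_3).$$
Hence both sums vanish only when the four elements are equal in pairs. By orthogonality of characters, every $v\in\mathbb R^L$ satisfies
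$$\mathbb E_{a,b}\Big(\sum_\ell v_\ell H_\ell(a,b)\Big)^4\le\frac{3\|v\|_2^4}{m^2}.$$
Given $t,\omega,\omega'$, the variable $X$ is a linear combination of four such sums, with $v_\ell=h_\ell\cos\ell t$. The absolute values of the four coefficients add up to at most $2$. Minkowski's inequality gives $\mathbb EX^4\le48\|h\|_2^4/m^2$.

Also $\mathbb EY_\ell^2=1/m$, so $\mathbb EX^2=\|h\|_2^2/(2m)$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|h\|_2}{20\sqrt m}.$$
With (B.1) and (B.2), this yields
$$M_{\rm in}/M_{\rm out}\le300\sqrt{L/m}\le850L/\sqrt r .$$

*Part (b).* This part does not need distinct $\zeta_\ell$. We have $|Y_\ell|\le2/\sqrt m$ and $\mathbb E[XY_\ell\cos\ell t]=h_\ell/(2m)$. Hence
$$\mathbb E|X|\ge\frac{\|h\|_\infty}{4\sqrt m}.$$
Let $J$ be the last index with $f_J>0$. By Lemma 1, $h\ge0$, and $h_\ell=0$ for $\ell>J$. The numbers $s_\ell^{-2}$ form a geometric sequence with ratio $\kappa$, so concavity gives $h_{\ell+1}\ge\kappa h_\ell$ whenever $\ell+2\le J$. Therefore
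$$\|h\|_1\le\Big(1+\frac\kappa{\kappa-1}\Big)\|h\|_\infty\le\frac{2\|h\|_\infty}{\cos\theta}.$$
With (B.1) and (B.2),
$$\frac{M_{\rm in}}{M_{\rm out}}\le\frac{24(5+\log L)}{\sqrt m\,\cos\theta}\le\frac{68(5+\log L)}{\cos\theta}\sqrt{\frac Lr}.\qquad\square$$

### B.2. Proof of Theorem 3: upper bounds

Fix $q\in(p,1)$. Let $\xi_0=\varepsilon/\sqrt r=r^{-1/(2p)}$, so that $r\xi_0^{2q}\to0$. All error terms below are uniform over instances. We prove the three bounds with $q$ in place of $p$, and then let $q\downarrow p$.

Let $S$ be the diagonal matrix of labels, and take $w_{ij},u_{ij}$ from Lemma 3. Put
$$Z=\sum_i\sigma_i^{2q}\ge1,\qquad\pi_{ij}=\frac{w_{ij}(\sigma_i^{2q}+\sigma_j^{2q})}{2Z}.$$
Then $\pi$ is a probability distribution, and $\sum\pi_{ij}u_{ij}^2\le\log^2\kappa$. If $\psi$ is increasing and $\psi'(u)/u$ is decreasing, then $\psi(\sqrt t)$ is concave in $t$. Jensen's inequality gives
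$$\sum_{ij}\pi_{ij}\psi(u_{ij})\le\psi(\log\kappa).\tag{B.3}$$

*All operators.* Let $C_0$ be the result of applying the operator $\sigma^q$ to $A$, so that $\|C_0\|_F^2=Z$. By (A.1),
$$\operatorname{leak}_2(C_0)=\sum_{ij}\pi_{ij}\psi_1(u_{ij}),\qquad\psi_1(u)=\tfrac12\big(1-\operatorname{sech}(qu/2)\big).$$
The function $\operatorname{sech}x\,\tanh x/x$ is decreasing, so (B.3) applies.

Now let $f(\sigma)=(\sigma^q-\xi_0^q)_+$. It differs from $\sigma^q$ by at most $\xi_0^q$, and it is $\xi_0^{q-1}$-Lipschitz. Lemma 2 gives
$$\|C_f(D)-C_0\|_F\le(1+\sqrt2)\sqrt r\,\xi_0^q=o(1).$$
Hence
$$\ell_f:=\operatorname{leak}_2(C_f(D))\le\frac{(\kappa^{q/2}-1)^2}{2(\kappa^q+1)}+o(1).\tag{B.4}$$

*Hard thresholding.* We use the level set argument behind Cheeger's inequality (Mohar, 1989). Let $c_i\ge0$ be the eigenvalues of the matrix $C_f(D)$ in (B.4), and let $w'$ be its weights in (A.1). For $v>0$, the projector $P_v$ onto the eigenvectors with $c_i^2>v$ is a hard thresholding of $D$. We have $\int_0^\infty\|P_v\|_F^2\,dv=\sum_ic_i^2$. By Cauchy–Schwarz,
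$$\int_0^\infty\|\operatorname{off}(P_v)\|_F^2\,dv=\frac14\sum_{ij}w'_{ij}|c_i-c_j|(c_i+c_j)\le\sqrt{\ell_f(1-\ell_f)}\,\sum_ic_i^2 .$$
So some $P_v\neq0$ has leakage at most $\sqrt{\ell_f(1-\ell_f)}$. The constant in (B.4) is below $1/2$, so this is at most
$$\frac{\kappa^q-1}{2(\kappa^q+1)}+o(1).$$

*LRSC.* We average $f_\xi(\sigma)=(1-\xi^2/\sigma^2)_+$ against the measure $d\mu=d(\xi^{2q})$ on $(0,\infty)$. Let $I_q=2/((1+q)(2+q))$. For $\sigma_i\ge\sigma_j$, direct integration gives
$$\int f_\xi(\sigma_i)f_\xi(\sigma_j)\,d\mu=I_q\,\sigma_j^{2q}\Big(1+\frac q2(1-e^{-u_{ij}})\Big).$$
Therefore
$$\int\|C_{f_\xi}(A)\|_F^2\,d\mu=I_qZ,\qquad\int\|\operatorname{off}(C_{f_\xi}(A))\|_F^2\,d\mu=I_qZ\sum_{ij}\pi_{ij}\psi_2(u_{ij}),$$
where
$$\psi_2(u)=\frac{e^{qu}-1-q(1-e^{-u})}{2(e^{qu}+1)}.$$
Its derivative is
$$\psi_2'(u)=\frac q8\operatorname{sech}^2(qu/2)\,\big[2+q-(1+q)e^{-u}-e^{-(1+q)u}\big].$$
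The bracket is increasing and concave, and it vanishes at zero. So $\psi_2'(u)/u$ is positive and decreasing, and (B.3) applies.

It remains to account for the noise. The range $\xi<\xi_0$ contributes at most $r\xi_0^{2q}$ to the integral of $\|C_{f_\xi}(A)\|_F^2$. On the remaining range, Lemma 2 gives
$$\int_{\xi_0}^\infty\|C_{f_\xi}(D)-C_{f_\xi}(A)\|_F^2\,d\mu\le\int_{\xi_0}^\infty\frac{8\varepsilon^2}{\xi^2}\,d\mu=\frac{8q}{1-q}\,r\xi_0^{2q}.$$
Thus the families $C_{f_\xi}(D)\mathbf 1\{\xi\ge\xi_0\}$ and $C_{f_\xi}(A)$ are $o(1)$ apart in $L^2(\mu)$. The second has squared norm at least $I_q$. Hence some $\xi$ has
$$\operatorname{leak}_2(C_{f_\xi}(D))\le\psi_2(\log\kappa)+o(1).\qquad\square$$

### B.3. Proof of Theorem 3: lower bounds

Fix $q\in(0,p)$ and let $b=\kappa^q$. Then $r^{1-1/q}=o(\varepsilon^2)$, because $\varepsilon^2=r^{1-1/p}$. We prove the three bounds with $q$ in place of $p$, and then let $q\uparrow p$.

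We use paired data in which $z_\ell^+=z_\ell^-$ consists of $d_\ell$ rows of a large $\pm1$ Hadamard matrix, divided by $\sqrt{d_\ell}$. Different levels use different rows, so (1) holds.

*All operators.* Let $d_1=1$ and $d_{\ell+1}=\lceil bd_\ell\rceil$, so that $d_\ell=\Theta(b^\ell)$. Take $L$ maximal with $2\sum_{\ell\le L}d_\ell\le r$. Then $b^L=\Theta(r)$.

Let $\lambda_\ell^2\propto d_\ell\kappa^{-\ell}$, and set the lower block of level $L$ to zero. The squared noise per point is at most $d_L\kappa^{1-L}=O(r^{1-1/q})$, so this is a valid instance for large $r$.

Again $f_\ell'=f_{\ell+1}$, with $f_{L+1}=0$. Put $P=\sum d_\ell f_\ell^2$ and $P'=\sum d_\ell f_{\ell+1}^2$. Then $P'\le P/b$. By (3) and Cauchy–Schwarz,
$$\operatorname{leak}_2\ge\frac12-\frac{\sqrt{PP'}}{P+P'}\ge\frac12-\frac{\sqrt b}{1+b}=\frac{(\sqrt b-1)^2}{2(b+1)}.$$
This is the computation behind the spectral radius of a regular tree (Kesten, 1959).

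*LRSC and hard thresholding.* Fix a large integer $m$ and let $L=\lfloor r/2\rfloor$. Use the levels $\ell=m,\dots,L$, with $d_\ell=1$ and $\lambda_\ell^2\propto\ell^{-1/q}$. Set the lower blocks with $b\ell>L$ to zero. The squared noise per point is at most
$$m^{1/q}\sum_{\ell>L/b}\ell^{-1/q}=O(r^{1-1/q}),$$
so the instance is valid for large $r$.

Let $f$ be an LRSC operator. Define $g(v)=f\big(s_L(v/L)^{-1/(2q)}\big)$ for $0<v\le L$, and $g(v)=0$ for $v>L$. Then $f_\ell=g(\ell)$ and $f_\ell'=g(b\ell)$. By Lemma 1, $g$ is nonincreasing, and it is a concave function of $v^{1/q}$ where it is positive.

If $g(bm)=0$, then (3) gives leakage $1/2$. Otherwise, let $v_0\ge bm$ be the end of the support of $g$, and put
$$P=\int_m^\infty g(v)^2dv,\qquad P'=\int_m^\infty g(bv)^2dv,\qquad X=\int_m^\infty g(v)g(bv)\,dv .$$
Concavity gives $g\ge g(m)/2$ on $[m,((1+\kappa)/2)^qm]$. Hence $g(m)^2=O(P/m)$, with a constant that depends only on $q$ and $\kappa$. Comparing the monotone sums in (3) with integrals,
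$$\operatorname{leak}_2\ge\frac12-\frac{X+g(m)^2}{P+P'}\ge\frac12-\frac X{P+P'}-O(1/m).\tag{B.5}$$

Let $\eta=q(1-1/\kappa)/2$. In the variable $v^{1/q}$, the function $g$ lies below its tangent lines. Since $(v/b)^{1/q}=v^{1/q}/\kappa$, this gives
$$g(v/b)-g(v)\le-2\eta\,v\,g'(v)\qquad(v<v_0).$$
For hard thresholding, $g$ is constant on $(0,v_0)$, and the same inequality holds with $\eta=0$. Changing variables and integrating by parts,
$$X-P'=\frac1b\int_{bm}^{v_0}g(v)\big(g(v/b)-g(v)\big)dv\le-\frac\eta b\int_{bm}^{v_0}v\,(g^2)'(v)\,dv\le\eta\big(m\,g(bm)^2+P'\big).$$
On the other hand,
$$P+P'=(1+b)P'+\int_m^{bm}g(v)^2dv\ge(1+b)P'+(b-1)\,m\,g(bm)^2 .$$
Since $2\eta\le q\log\kappa\le b-1$, we have $\eta/(b-1)\le(1+\eta)/(1+b)$. The last two displays therefore give
$$\frac X{P+P'}\le\frac{1+\eta}{1+b}.$$
By (B.5),
$$\operatorname{leak}_2\ge\frac{b-1-2\eta}{2(b+1)}-O(1/m).$$
Letting $r\to\infty$, then $m\to\infty$, and then $q\uparrow p$ proves both remaining bounds. $\square$
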